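# FINITE MODELS OF STOCHASTIC DOMINANCE AND OPTIMAL MEAN–RISK CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $k$ numerical criteria can reproduce second degree stochastic dominance (SSD). The error of a model is the largest expected subsidy that an outcome may need in order to dominate another outcome which it matches or beats in every criterion. For outcomes in $[0,1]$, the least error of $k$ SSD-consistent criteria is exactly $(1+k\sqrt2)^{-2}$. For outcomes whose tails are bounded by those of a flat-topped unimodal density $f$, continuous on its support and with $\int\sqrt f<\infty$, it is asymptotic to $(\int\sqrt f)^2/(2k^2)$. The criteria attaining these values are explicit and concave. In contrast, any $k$ SSD-consistent expected utilities and coherent risk measures have error at least $1/(64k)$ on $[0,1]$. We also construct scale-free mean–risk models with error $O(\sigma/k^2)$ for square integrable outcomes, and we find the number of criteria needed for an exact model on a finite probability space.

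**Key words.** Stochastic dominance, mean–risk analysis, coherent risk measures, order dimension, Fenchel duality, stochastic programming.

**AMS subject classifications.** Primary, 91B06, 90C29, 60E15; Secondary, 90C15, 91G70, 06A07

## 1. Introduction

*Second degree stochastic dominance* (SSD) is the order on which all risk-averse maximizers of expected utility agree. It compares random outcomes by a continuum of criteria. In the primal model these are the expected shortfalls below all targets. In the dual model of Ogryczak and Ruszczyński [14] they are the tail means at all probability levels.

A *mean–risk model* keeps only the mean and one or a few measures of risk. The paper [14] proved that many such models are consistent with SSD. Consistency, however, is only half of what one wants from a substitute for SSD. A model discards an outcome $Y$ when another outcome is better in every criterion, yet some risk-averse decision maker may prefer $Y$ by a wide margin. How small can this margin be made with $k$ criteria, and which criteria should be used?

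Exact finite descriptions of SSD are known in special situations. For $N$ equally probable scenarios, $N$ tail means suffice [13, 18]. For unequal probabilities, [14, §6] mentions the grid of all possible break points and warns that it may be needlessly large. Finitely many inequalities also suffice when they may depend on a fixed discrete benchmark [4], or on the pair being compared [16]. Criteria chosen in advance are usually tail means on a grid [10], whose worst-case error is of order $1/k$. To our knowledge, the best possible error has not been determined.

In this paper we solve this problem, allowing all consistent criteria, with no continuity or convexity assumed. For outcomes in $[0,1]$ the least error is exactly

$$\frac1{(1+k\sqrt2)^2}\quad\text{for $k$ criteria},\qquad \frac1{(2+k\sqrt2)^2}\quad\text{for the mean and $k$ risk measures}.$$

We obtain the asymptotically exact constant for unbounded outcomes under unimodal tail bounds, and the order $k^{-2}$ on the unit ball of $\mathcal L_q$, $q>1$. Neither the primal nor the dual model can reach this order. No combination of consistent expected utilities and coherent risk measures [2] does better than order $1/k$, although convex monetary risk measures do.

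Several tools are classical. Lemma 2.3 is the standard example argument of order dimension theory [7]; see [15] for the connection with utility theory. Convex curves can be approximated to order $k^{-2}$ with knots adapted to the curve [19]. Reaching this order with fixed curved test objects is an idea of Dudley [6], and related constructions appear in max-plus approximation [1]. Our coordinates extend Minty's parametrization [11], and the integral $\int\sqrt f$ is familiar from quantization [8].

In §2 we define the error of a model and settle the case of zero error on finite spaces. Section 3 introduces the new criteria, and §4 proves their optimality. In §5 we treat expected utilities and coherent risk measures. Section 6 gives scale-free mean–risk models, and §7 deals with efficient solutions. Conclusions are drawn in §8.

All random variables are integrable, and larger outcomes are preferred. The probability space is atomless unless stated otherwise. We write $\mu_X$, $\sigma_X$, $F_X$ and $F_X^{(-1)}$ for the mean, the standard deviation, the distribution function and the left quantile function of $X$, and $t_+=\max(t,0)$.

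## 2. Finite Models of Stochastic Dominance

The expected shortfall and the absolute Lorenz curve of $X$ are

$$F_X^{(2)}(\eta)=\mathbb E(\eta-X)_+=\int_{-\infty}^\eta F_X(\xi)\,d\xi,\qquad L_X(p)=\int_0^pF_X^{(-1)}(\alpha)\,d\alpha,\quad 0\le p\le 1.$$

They are Fenchel conjugates of each other [14, Thm. 3.1]. We write $X\succeq Y$ for the SSD relation $F_X^{(2)}\le F_Y^{(2)}$, which is equivalent to $L_X\ge L_Y$. Every continuous convex function on $[0,1]$ that vanishes at $0$ is a Lorenz curve.

Conjugation gives two expressions for the *deficit* of $X$ with respect to $Y$:

$$d(X,Y)=\sup_\eta\big(F_X^{(2)}(\eta)-F_Y^{(2)}(\eta)\big)=\max_{p}\big(L_Y(p)-L_X(p)\big).$$

It is nonnegative, and it vanishes exactly when $X\succeq Y$. Its meaning is explained by the following known fact (cf. [5, Thm. 6]).

**LEMMA 2.1.** $d(X,Y)=\min\{\mathbb EW:\ W\ge0,\ X+W\succeq Y\}$.

*Proof.* For a feasible $W$ we have $F_X^{(2)}\le F^{(2)}_{X+W}+\mathbb EW\le F_Y^{(2)}+\mathbb EW$. Conversely, let $d=d(X,Y)>0$. Choose $t$ with $F_X^{(2)}(t)=d$ and put $W=(t-X)_+$. Then $\mathbb EW=d$ and $F^{(2)}_{X+W}=(F_X^{(2)}-d)_+\le F_Y^{(2)}$. □

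A criterion $V$ is *consistent* if $X\succeq Y$ implies $V(X)\ge V(Y)$. By Lemma 2.1, replacing $Y$ by $X$ costs at most $d(X,Y)$ under every consistent preference functional that is 1-Lipschitz in $\mathcal L_1$.

We call a risk measure $r$ *admissible* if $X\succeq Y$ and $\mu_X=\mu_Y$ imply $r_X\le r_Y$. This covers the variance. It also covers every measure that is *$\alpha$-consistent* in the sense of [14], which means that $\mu-\alpha r$ is consistent, where $\alpha>0$.

**DEFINITION 2.2.** *The* error *of the model $(V_1,\dots,V_k)$ on a class $\mathcal K$ of random variables is*

$$\sup\{d(X,Y):\ X,Y\in\mathcal K,\ V_i(X)\ge V_i(Y)\text{ for all }i\}.$$

*Its infimum over all $k$-tuples of criteria consistent on $\mathcal K$ is $e_k(\mathcal K)$. Its infimum over all mean–risk models $(\mu,-r^1,\dots,-r^k)$ with admissible risk measures is $m_k(\mathcal K)$.*

We say that $V$ *separates* the pair $(X,Y)$ if $V(X)<V(Y)$.

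**LEMMA 2.3.** *Let $X_i,Y_i\in\mathcal K$, $i=0,\dots,k$, satisfy*

$$d(X_i,Y_i)\ge\varepsilon,\qquad X_i\succeq Y_j\quad\text{for } i\ne j.\tag{2.1}$$

*Then $e_k(\mathcal K)\ge\varepsilon$. If all these variables have the same mean, then also $m_k(\mathcal K)\ge\varepsilon$.*

*Proof.* A consistent criterion separating two of the pairs would give

$$V(X_i)<V(Y_i)\le V(X_j)<V(Y_j)\le V(X_i).$$

Hence $k$ criteria leave some pair unseparated. If the means are equal, $\mu$ separates no pair, and the same argument applies to each $-r^l$. □

Our first application shows that an exact model needs as many criteria as there are possible break points.

**THEOREM 2.4.** *Consider $N$ scenarios with positive probabilities, and let $s$ be the number of distinct positive probabilities of events. The least $k$ for which there are functions $V_i:\mathbb R^N\to\mathbb R$ with*

$$X\succeq Y\iff V_i(X)\ge V_i(Y),\quad i=1,\dots,k,$$

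*is $k=s$. It equals $N$ for equal probabilities and $2^N-1$ for generic ones.*

*Proof.* Let $0=p_0<p_1<\dots<p_s=1$ be the probabilities of events. All Lorenz curves are affine between consecutive $p_i$, so the $s$ criteria $L_X(p_i)$ suffice.

For the converse, put $\varepsilon=\min_i(p_i-p_{i-1})^2$. Let $X_i$ equal $p_i$ on an event of probability $p_i$, and $2$ elsewhere. Its Lorenz curve has no interior break point other than $p_i$, and

$$L_{X_i}(p_i)=p_i^2,\qquad L_{X_i}(1)=1+(1-p_i)^2.$$

Let $Y_j$ equal $2p_j-(p_j^2-\varepsilon)/p_1$ in one least probable scenario, and $2p_j$ elsewhere. Then

$$L_{Y_j}(p)=p^2-(p-p_j)^2+\varepsilon\quad\text{for }p\ge p_1.$$

For $i\ne j$ we have $L_{Y_j}\le L_{X_i}$ at $0$, $p_i$ and $1$, and hence everywhere, by convexity of $L_{Y_j}$. Also $d(X_i,Y_i)\ge\varepsilon$. By Lemma 2.3, $s-1$ consistent criteria have positive error. □

## 3. Criteria Between the Primal and the Dual Model

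The conjugate of $F_X^{(2)}$ compares this function with linear ones. We compare it with concave functions instead. Let $\beta:\mathbb R\to\mathbb R$ be nonincreasing, nonnegative near $-\infty$, and at most $1$ near $+\infty$. Define

$$V_\beta(X)=\sup_\eta\Big\{\int_0^\eta\beta(\xi)\,d\xi-F_X^{(2)}(\eta)\Big\}.\tag{3.1}$$

The constant $\beta\equiv p$ gives the dual criterion $L_X(p)$. The indicator of $(-\infty,t)$ gives the primal criterion $-F_X^{(2)}(t)$, up to an additive constant.

**LEMMA 3.1.** *The criterion $V_\beta$ is finite, consistent, concave and 1-Lipschitz on $\mathcal L_1$. Moreover,*

$$V_\beta(Y)-V_\beta(X)=\int_{-\infty}^\infty\big[\min(\beta,F_X)-\min(\beta,F_Y)\big]\,d\eta.\tag{3.2}$$

*Proof.* Finiteness follows from $F_X^{(2)}(\eta)\ge(\eta-\mu_X)_+$. The expression in braces in (3.1) is jointly concave in $(\eta,X)$, and for fixed $\eta$ it is consistent and 1-Lipschitz. This gives the other three properties.

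Since $\beta-F_X$ is nonincreasing, the supremum over $\eta\ge t$ equals

$$\int_0^t\beta\,d\eta-F_X^{(2)}(t)+\int_t^\infty(\beta-F_X)_+\,d\eta.$$

Subtract this from the same expression for $Y$, use $(\beta-F)_+=\beta-\min(\beta,F)$, and let $t\to-\infty$. □

We now adapt $\beta$ to the tails of the outcomes. A *reference density* is a probability density $f$ with finite mean such that:

- for some $a<b$, it is nondecreasing on $(-\infty,a]$, constant on $[a,b]$, and nonincreasing on $[b,\infty)$;
- it is positive and continuous in the interior of its support.

Let $z(p)$ be its quantile function. We denote by $\mathcal K_f$ the class of all $X$ with

$$\min(z(p),a)\le F_X^{(-1)}(p)\le\max(z(p),b),\qquad 0<p<1.\tag{3.3}$$

This says only that the tails of $X$ outside $[a,b]$ are no heavier than those of $f$. The variable $X$ need not have a density. The uniform density on $[a,b]=[0,1]$ gives the class $\mathcal I$ of all random variables with values in $[0,1]$.

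Put $\Lambda=\int\sqrt f$. When $\Lambda<\infty$, introduce the coordinates

$$v(\eta)=\int_{-\infty}^\eta\sqrt{f(\xi)}\,d\xi,\qquad u(p)=\int_0^p\frac{d\alpha}{\sqrt{f(z(\alpha))}}.$$

Both take values in $[0,\Lambda]$, because $u(p)=v(z(p))$. Let $V^c$ be the criterion (3.1) in which $\beta(\eta)$ is the length of the interval $\{p\in[0,1]:u(p)+v(\eta)\le c\}$.

The next lemma says that a deficit remains visible in $V^c$, with only a quadratic loss, when $c$ is chosen inexactly.

**LEMMA 3.2.** *Let $\Lambda<\infty$, $X,Y\in\mathcal K_f$, and $\varepsilon=d(X,Y)>0$. There is $c_0\in[2\sqrt\varepsilon,2\Lambda]$ such that*

$$V^c(Y)-V^c(X)\ge\varepsilon-\tfrac12(c-c_0)^2\quad\text{for all }c.\tag{3.4}$$

*If $\mu_X\ge\mu_Y$, then also $c_0\le2\Lambda-2\sqrt\varepsilon$.*

*Proof.* The function $F_X^{(2)}-F_Y^{(2)}$ tends to $0$ at $-\infty$ and to $\mu_Y-\mu_X$ at $+\infty$. It therefore attains its supremum $\varepsilon$ at some $\eta_0\in(-\infty,+\infty]$. If $\eta_0$ is finite, the one-sided derivatives there give

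$$F_Y(\eta_0-)\le F_X(\eta_0-)\le F_X(\eta_0)\le F_Y(\eta_0).$$

Put $p_0=F_X(\eta_0)$, with $p_0=1$ if $\eta_0=+\infty$. Both distribution functions are at most $p_0$ to the left of $\eta_0$, and at least $p_0$ from $\eta_0$ on. Write $u_0=u(p_0)$, $v_0=v(\eta_0)$ and $c_0=u_0+v_0$.

Let $R$ be the set of points $(\eta,p)$ with $p$ strictly between $F_X(\eta)$ and $F_Y(\eta)$. Count its area positively where $F_X>F_Y$ and negatively elsewhere. It splits into two parts,

$$R^-\subset\{\eta<\eta_0,\ p<p_0\},\qquad R^+\subset\{\eta\ge\eta_0,\ p>p_0\},$$

with signed areas $\varepsilon$ and $\mu_Y-\mu_X-\varepsilon$, respectively.

If $(\eta,p)\in R$, then $\eta$ lies between $F_X^{(-1)}(p)$ and $F_Y^{(-1)}(p)$. By (3.3) and unimodality, $f(\eta)\ge f(z(p))$. The map $(\eta,p)\mapsto(v,u)$ is injective over the support of $f$, and its Jacobian is $\sqrt{f(\eta)/f(z(p))}$. Hence it does not decrease the area of any subset of $R$.

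By (3.2), $V^c(Y)-V^c(X)$ is the signed area of $R\cap\{u+v\le c\}$. For $c=c_0$ this set is $R^-$. For other $c$ it differs from $R^-$ by a set whose image lies in a right triangle with vertex $(v_0,u_0)$ and legs $|c-c_0|$. This proves (3.4).

The image of $R^-$ lies in $[0,v_0]\times[0,u_0]$, so $\varepsilon\le u_0v_0\le c_0^2/4$. If $\mu_X\ge\mu_Y$, then $R^+$ has area at least $\varepsilon$, and in the same way

$$\varepsilon\le(\Lambda-u_0)(\Lambda-v_0)\le(2\Lambda-c_0)^2/4.\qquad\square$$

**REMARK 1.** On $\mathcal I$ we have $u=p$ and $v=\eta$. By (3.2), up to an additive constant we may take $\beta(\eta)=c-\eta$. This gives

$$V^c(X)=\max_t\Big\{ct-\tfrac12t^2-\mathbb E(t-X)_+\Big\}=\min_{0\le p\le1}\Big\{L_X(p)+\tfrac12(c-p)^2\Big\}.\tag{3.5}$$

The first expression is the variational formula for $L_X$ [14, 17] with a quadratic term added. The second is the Moreau envelope [12] of the Lorenz curve. Functionals of the area type (3.2) are known in nonexpected utility theory [9].

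## 4. Optimal Models

We can now prove the main result.

**THEOREM 4.1.** *Let $f$ be a reference density and $k\ge1$.*

(i) *Suppose that $\Lambda<\infty$. For $\kappa\in\{1,2\}$ put*

$$c_i=\Lambda\,\frac{2+(2i-1)\sqrt2}{\kappa+k\sqrt2},\qquad i=1,\dots,k.$$

*The model $(V^{c_1},\dots,V^{c_k})$ with $\kappa=1$, and the model $(\mu,V^{c_1},\dots,V^{c_k})$ with $\kappa=2$, have error at most $\Lambda^2/(\kappa+k\sqrt2)^2$ on $\mathcal K_f$.*

(ii) *For outcomes in $[0,1]$ these models are optimal for every $k$:*

$$e_k(\mathcal I)=\frac1{(1+k\sqrt2)^2},\qquad m_k(\mathcal I)=\frac1{(2+k\sqrt2)^2}.$$

(iii) *For every reference density, including the case $\Lambda=\infty$,*

$$\lim_{k\to\infty}k^2e_k(\mathcal K_f)=\lim_{k\to\infty}k^2m_k(\mathcal K_f)=\frac12\Big(\int\sqrt f\Big)^2.$$

*Proof.* (i) Let $\varepsilon=\Lambda^2/(\kappa+k\sqrt2)^2$. The intervals with centers $c_i$ and radius $\sqrt{2\varepsilon}$ cover $[2\sqrt\varepsilon,2\Lambda]$ when $\kappa=1$, and $[2\sqrt\varepsilon,2\Lambda-2\sqrt\varepsilon]$ when $\kappa=2$. Suppose that $d(X,Y)>\varepsilon$, and that $\mu_X\ge\mu_Y$ if $\kappa=2$. The point $c_0$ of Lemma 3.2 lies in one of these intervals. By (3.4), the corresponding $V^{c_i}$ separates $(X,Y)$.

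The lower bounds use a common construction. Take a Lorenz curve $L$, points $p_0,\dots,p_k\in(0,1]$, and affine functions $\ell_0,\dots,\ell_k$ such that

$$\ell_i(0)\le0,\qquad \ell_i(p_i)\ge L(p_i)+\varepsilon,\qquad \ell_j(p_i)\le L(p_i)\quad\text{for }j\ne i.\tag{4.1}$$

Define random variables by their Lorenz curves:

$$L_{Y_i}=\max(L,\ell_i),\qquad L_{X_i}=\max\big(L,\max_{j\ne i}\ell_j\big).\tag{4.2}$$

Then $X_i\succeq Y_j$ for $j\ne i$, and evaluation at $p_i$ gives $d(X_i,Y_i)\ge\varepsilon$. Thus (2.1) holds.

(ii) Let $\varepsilon=(\kappa+k\sqrt2)^{-2}$ and $p_i=(1+i\sqrt2)\sqrt\varepsilon$. Let $L$ have slope $0$ on $(0,p_0)$, slope $p$ at each $p\in(p_0,p_k)$, and slope $1$ on $(p_k,1)$. Put

$$\ell_i(p)=p_ip+\tfrac12(\varepsilon-p_i^2).$$

Since $L(p_i)=\frac12(p_i^2-\varepsilon)$, we obtain

$$\ell_j(p_i)-L(p_i)=\varepsilon-\tfrac12(p_i-p_j)^2=\varepsilon\big(1-(i-j)^2\big).$$

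Hence (4.1) holds. All slopes lie in $[0,1]$, so the variables (4.2) belong to $\mathcal I$.

For $\kappa=2$ we have $p_k=1-\sqrt\varepsilon$, and therefore

$$\ell_i(1)=\tfrac12\big(1+\varepsilon-(1-p_i)^2\big)\le\tfrac12=L(1).$$

All the means then equal $1/2$. Lemma 2.3 and part (i) give both formulas.

(iii) Only the lower bound remains. Fix $m\in(a,b)$, $\theta\in(0,1)$ and $\delta\in(0,\frac12)$. Let $L$ have derivative $m+\theta(z(p)-m)$. This derivative satisfies both inequalities (3.3) strictly, with a uniform margin on $[\delta,1-\delta]$.

Choose $\delta=p_{-1}<p_0<\dots<p_{k+1}=1-\delta$ so as to divide

$$\Lambda_\delta=\int_\delta^{1-\delta}\frac{dp}{\sqrt{f(z(p))}}$$

into $k+2$ equal parts. Let $\ell_i$ be the affine function that agrees with $L$ at $p_{i-1}$ and $p_{i+1}$. It exceeds $L$ only between these points, and its slope is a value of $L'$ on that interval. Hence the variables (4.2) have equal means, and they belong to $\mathcal K_f$ for large $k$.

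For some $\xi_i\in(p_{i-1},p_{i+1})$,

$$\ell_i(p_i)-L(p_i)=\tfrac12L''(\xi_i)(p_i-p_{i-1})(p_{i+1}-p_i)=\frac{\theta\Lambda_\delta^2}{2k^2}\,(1+o(1)).\tag{4.3}$$

The estimate is uniform in $i$, because $L''=\theta/f(z(\cdot))$ is continuous and positive on $[\delta,1-\delta]$. Apply Lemma 2.3, let $k\to\infty$, and then let $\theta\to1$ and $\delta\to0$. □

In particular, a best classical mean–risk model for outcomes in $[0,1]$ uses the risk measure

$$r_X=\min_t\big\{\tfrac12(1-t)^2+\mathbb E(t-X)_+\big\}.$$

Its error is $(2+\sqrt2)^{-2}\approx0.086$.

**COROLLARY 4.2.** *Let $\mathcal K$ be the unit ball of $\mathcal L_q$, $1<q<\infty$. Then $e_k(\mathcal K)$ and $m_k(\mathcal K)$ are of exact order $k^{-2}$.*

*Proof.* Put $b=-a=(2q+2)^{1/q}$ and $f(\eta)=q\max(|\eta|,b)^{-q-1}$. This is a reference density with $\Lambda<\infty$. By Markov's inequality, $\mathcal I\subset\mathcal K\subset\mathcal K_f$. □

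**REMARK 2.** The order $k^{-2}$ cannot be improved even in one fixed market with smooth quantile functions. Let $U$ be uniform on $[0,1]$. For a quadratic polynomial $P$ with small coefficients, the outcome $\frac14+\frac12U+P(U)+UP'(U)$ lies in $\mathcal I$ and has Lorenz curve $\frac14(p+p^2)+pP(p)$. Letting $P$ range over a small simplex centered at $0$ gives the portfolios of four assets.

Put $h=1/(2k)$ and $p_i=\frac12+ih$. For a small fixed $\delta>0$, take $P=\delta((p-p_i)^2-h^2/2)$ for $X_i$ and $P=-\delta(p-p_i)^2$ for $Y_i$. Then (2.1) holds with $\varepsilon=\delta/(16k^2)$.

## 5. Expected Utilities and Coherent Risk Measures

By an *expected utility* we mean a criterion $\mathbb E\varphi(X)$ with $\varphi:\mathbb R\to\mathbb R$ concave and nondecreasing. A criterion on the bounded random variables is *equivariant* if

$$V(sX+t)=sV(X)+t\quad\text{for all }s\ge0,\ t\in\mathbb R.$$

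Negatives of coherent risk measures are equivariant. Examples are $\mathrm{TVaR}_X(p)=L_X(p)/p$ and the composite objectives of [14] based on semideviations, quantile deviations and Gini's mean differences.

We test such criteria on two-point variables. Let $0<\eta<1$, $0<w<p<1$ and $0<\varepsilon\le\eta(p-w)$. Define $\xi\in[0,\eta)$ by $\xi p=\eta(p-w)-\varepsilon$, and let

$$Y=\begin{cases}0&\text{with probability }w,\\ \eta&\text{otherwise,}\end{cases}\qquad X=\begin{cases}\xi&\text{with probability }p,\\ 1&\text{otherwise.}\end{cases}\tag{5.1}$$

The function $L_Y-L_X$ is nonpositive on $[0,w]$. On $[w,p]$ it rises to $\varepsilon$ with slope $\eta-\xi\ge\eta w/p$, and on $[p,1]$ it has slope $\eta-1$. Thus $d(X,Y)=\varepsilon$.

For a consistent equivariant $V$, let $g(w)$ be its value at a variable equal to $0$ with probability $w$ and to $1$ otherwise. By consistency, $g$ is nonincreasing and $0\le g(w)\le1-w$. Put

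$$\alpha(w)=\frac{w}{1-g(w)}\in[w,1].$$

**LEMMA 5.1.** *If a consistent equivariant criterion separates the pair (5.1), then*

$$p-\frac{\varepsilon p}{\eta w}<\alpha(w)<p+\frac\varepsilon{1-\eta}.$$

*Proof.* Write $\alpha=\alpha(w)$ and $\gamma=V(Y)=\eta g(w)<\eta$. Then $L_Y(\alpha)=\eta(\alpha-w)=\alpha\gamma$.

Suppose that $\alpha$ lies outside the stated interval. Then $L_X(\alpha)\ge\alpha\gamma$, so $t=F_X^{(-1)}(\alpha)\ge\gamma$. The variable

$$Y'=\gamma+\frac{t-\gamma}{\eta-\gamma}\,(Y-\gamma)$$

satisfies $V(Y')=\gamma$. On $[w,1]$ its Lorenz curve is affine, with slope $t$ and value $\alpha\gamma$ at $\alpha$. By convexity of $L_X$, it lies below $L_X$ there. On $[0,w]$ both curves are linear. Hence $X\succeq Y'$ and $V(X)\ge\gamma=V(Y)$. □

**THEOREM 5.2.** (i) *Suppose that each of $k$ criteria is either an expected utility or a consistent equivariant criterion. Then their error on $\mathcal I$ is at least $1/(64k)$.*

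(ii) *The least error on $\mathcal I$ of $k$ consistent equivariant criteria is $(1+o(1))/(4k)$. It is attained asymptotically by $\mathrm{TVaR}(i/k)$, $i=1,\dots,k$.*

*Proof.* (i) Use (5.1) with $\varepsilon=1/(64k)$, $w=\frac14$ and $\eta,p\in[\frac12,\frac34]$. Put $D=F_X^{(2)}-F_Y^{(2)}$. Then $D(t)=-t/4$ on $[0,\xi]$, and $D(t)\le\varepsilon-|t-\eta|/4$ on $[\xi,1]$. Consequently,

$$D(t)\le t\big(2\varepsilon-\tfrac14|t-\eta|\big),\qquad 0\le t\le1.\tag{5.2}$$

This is immediate for $t\le\xi$ and for $t\ge\eta$. Between these points it follows from

$$\varepsilon(1-2t)\le2\varepsilon(\eta-t)\le\tfrac14(1-t)(\eta-t).$$

On $[0,1]$ a utility has the form $\varphi(x)=\varphi(1)-\int_{(0,1]}(t-x)_+\,\nu(dt)$ with a nonnegative measure $\nu$. We may assume that $M=\int t\,\nu(dt)=\varphi(1)-\varphi(0)$ is positive. Let $\bar t$ be the mean of the probability measure $t\,\nu(dt)/M$. By (5.2) and Jensen's inequality,

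$$\mathbb E\varphi(Y)-\mathbb E\varphi(X)=\int D\,d\nu\le M\big(2\varepsilon-\tfrac14|\bar t-\eta|\big).$$

So this utility can separate the pair only if $|\eta-\bar t|<8\varepsilon$, whatever $p$ is.

A family of at most $k$ open intervals of length $16\varepsilon=1/(4k)$ cannot cover $[\frac12,\frac34]$. Fix an uncovered $\eta$. By Lemma 5.1, an equivariant criterion can separate the pair only if $p\in(\alpha(w)-4\varepsilon,\alpha(w)+6\varepsilon)$. These intervals also leave some $p$ uncovered. The resulting pair has deficit $\varepsilon$, and no criterion separates it.

(ii) On an interval of length $1/k$, a convex function with slopes in $[0,1]$ lies at most $1/(4k)$ below its chord. Hence $L_X(i/k)\ge L_Y(i/k)$ for all $i$ implies $d(X,Y)\le1/(4k)$.

For the lower bound, fix $\theta\in(0,1)$ and an integer $J\ge1$. Suppose that a model has error less than $\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $\theta$ and $J$. For $j=1,\dots,J$ consider the pairs (5.1) with

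$$\eta=\tfrac12,\qquad w=\theta^j,\qquad p\in I_j=[\theta^j+\sqrt\varepsilon,\ \theta^{j-1}).$$

Each pair must be separated. By Lemma 5.1, the values of $p\in I_j$ served by one criterion lie in an interval of length $4\varepsilon/\theta$.

We claim that a criterion $V$ serves at most one $I_j$. Suppose that it separates the pair with $p\in I_j$. Then $\alpha=\alpha(\theta^j)<p+2\varepsilon$, and

$$\xi+(1-\xi)g(p)=V(X)<V(Y)=\frac{L_Y(\alpha)}\alpha\le\frac{L_X(\alpha)+\varepsilon}\alpha\le\xi+\frac{3\varepsilon}{\alpha}.$$

Thus $g(p)\le6\varepsilon\theta^{-J}$. For $1\le l<j$ we have $\theta^l>p$, so

$$\alpha(\theta^l)-\theta^l=\alpha(\theta^l)\,g(\theta^l)\le6\varepsilon\theta^{-J}.$$

By Lemma 5.1, serving $I_l$ would require this difference to exceed $\sqrt\varepsilon-2\varepsilon/\theta$. That is impossible for small $\varepsilon$, and the claim follows.

Comparing lengths gives $4k\varepsilon/\theta\ge1-\theta^J-J\sqrt\varepsilon$. Hence the least error is at least $(\theta(1-\theta^J)-o(1))/(4k)$. Let $J\to\infty$ and then $\theta\to1$. □

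Thus the tail means of [14] are asymptotically the best consistent coherent criteria. The quadratic rate returns once positive homogeneity is dropped. For $c>0$ define

$$W^c(X)=\max_t\big\{t+\ln\big(c-F_X^{(2)}(t)\big)\big\},$$

where the logarithm of a nonpositive number is $-\infty$. This criterion is concave and consistent, and $W^c(X+t)=W^c(X)+t$. Its negative is a convex monetary risk measure, related to the adjusted expected shortfalls of [3].

**PROPOSITION 5.3.** *The criteria $W^{c_i}$ with $c_i=2i^2/k^2$, $i=1,\dots,k$, have error at most $18/k^2$ on $\mathcal I$.*

*Proof.* Let $\varepsilon=d(X,Y)>0$ be attained at $\eta\in[0,1]$. Put $p=F_X(\eta)>0$ and $A=F_Y^{(2)}(\eta)$. As in Lemma 3.2, $F_Y\le p$ to the left of $\eta$, so $A\le p$. Choose $i$ with $c_{i-1}<A+p\le c_i$, where $c_0=0$, and put $s=c_i-A\ge p$.

Since $F_X^{(2)}(t)\ge A+\varepsilon+p(t-\eta)$, maximization over $t$ gives

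$$W^{c_i}(X)\le\eta+\frac{s-\varepsilon}p-1+\ln p,\qquad\text{while}\qquad W^{c_i}(Y)\ge\eta+\ln s.$$

If $W^{c_i}(X)\ge W^{c_i}(Y)$, it follows that

$$\varepsilon\le s-p-p\ln\frac sp\le\min\Big(s-p,\ \frac{(s-p)^2}{2p}\Big).$$

Here $s-p\le2(2i-1)/k^2$ and $2p>2(i-1)^2/k^2$. The first term of the minimum is at most $2/k^2$ for $i=1$. The second is at most $18/k^2$ for $i\ge2$. □

## 6. Scale-Free Mean–Risk Models

The models above require a scale to be fixed in advance. This can be avoided with risk measures that are only $\alpha$-consistent.

Write $\overline F_X^{(2)}(\eta)=\mathbb E(X-\eta)_+$. By [14, Lemma 3.4], for $0<p<1$ the quantile deviation $h_X(p)=p\mu_X-L_X(p)$ satisfies

$$h_X(p)=\min_\eta\big\{(1-p)F_X^{(2)}(\eta)+p\,\overline F_X^{(2)}(\eta)\big\},\tag{6.1}$$

with the minimum attained at a $p$-quantile. We replace the weighted sum by a Euclidean norm:

$$r^c_X=\min_\eta\Big(c^2F_X^{(2)}(\eta)^2+\overline F_X^{(2)}(\eta)^2\Big)^{1/2},\qquad c>0.$$

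This measure is convex, positively homogeneous and translation invariant. If $X\succeq Y$, then $F_X^{(2)}\le F_Y^{(2)}$ and $\overline F_X^{(2)}\le\overline F_Y^{(2)}+\mu_X-\mu_Y$. Hence $r_X^c\le r_Y^c+\mu_X-\mu_Y$, so $r^c$ is 1-consistent.

**THEOREM 6.1.** *Let $\ln c_i=\tan\big(\frac{\pi i}{k+1}-\frac\pi2\big)$, $i=1,\dots,k$. There is an absolute constant $C$ such that, for all $X\in\mathcal L_1$ and $Y\in\mathcal L_2$,*

$$\mu_X\ge\mu_Y\ \text{ and }\ r_X^{c_i}\le r_Y^{c_i}\ \text{ for all }i\quad\Longrightarrow\quad d(X,Y)\le C\sigma_Y/k^2.$$

*For any $k$ admissible risk measures, the constant in such an implication is at least $\pi-o(1)$ as $k\to\infty$.*

*Proof.* Since $L_Y-L_X\le h_X-h_Y$, it suffices to bound the latter difference. Fix $p\in(0,1)$ and put $x=\ln\frac p{1-p}$. Let $A$ and $B$ be the values of $F_Y^{(2)}$ and $\overline F_Y^{(2)}$ at a $p$-quantile of $Y$. Then

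$$T:=h_Y(p)=(1-p)A+pB\le\sigma_Y\sqrt{p(1-p)}\le\sigma_Ye^{-|x|/2},\tag{6.2}$$

because $h_Y(p)$ is the covariance of $F_Y^{(-1)}$ and the indicator of $(p,1)$ on the unit interval.

For each $c=c_i$, formula (6.1), the Cauchy–Schwarz inequality and $r_X^c\le r_Y^c$ give

$$h_X(p)^2\le\Big(\frac{(1-p)^2}{c^2}+p^2\Big)(c^2A^2+B^2)=T^2+\Big(cpA-\frac{(1-p)B}c\Big)^2.$$

If $T=0$, then $h_X(p)=0$. Otherwise define $y\in[-\infty,\infty]$ by $pB-(1-p)A=T\tanh y$, and put $s=x+\ln c$. The last expression in parentheses equals $T\psi$, where $\psi=\sinh s-\cosh s\tanh y$. Therefore

$$h_X(p)-h_Y(p)\le\tfrac12T\psi^2.\tag{6.3}$$

Let $k$ be large. The numbers $\arctan\ln c_i$ form a grid of mesh $\pi/(k+1)$. Hence every $t$ with $|t|\le5\ln k$ lies within $5(1+t^2)/k\le\frac12$ of some $\ln c_i$. Suppose first that $|x|\le4\ln k$.

- If $|y|\le\ln k$, choose $\ln c_i$ nearest to $y-x$. Then $|\psi|=|\sinh(s-y)|/\cosh y=O((1+x^2)/k)$, uniformly in $y$.
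- If $y>\ln k$, choose $c_i$ with $s\in[\ln k-1,\ln k]$. Then $|\psi|\le e^{-s}\le e/k$. The case $y<-\ln k$ is symmetric.

By (6.2) and (6.3), $h_X(p)-h_Y(p)=O(\sigma_Y/k^2)$ uniformly for these $p$.

At the two levels with $|x|=4\ln k$, this bound and (6.2) give $h_X(p)=O(\sigma_Y/k^2)$. Since $h_X$ is concave and nonnegative, its values beyond these levels are at most twice as large. This proves the bound for large $k$. For each of the finitely many remaining $k$, $h_X$ is bounded by a multiple of $r_Y^{c_1}$, and hence of $\sigma_Y$.

For the lower bound, apply the construction leading to (4.3), with $\theta=1$, to the density $f(\eta)=\frac2\pi(1+\eta^2)^{-2}$. The flat top was used there only to ensure membership in $\mathcal K_f$. This density has variance $1$, and $\frac12(\int\sqrt f)^2=\pi$. All the variables (4.2) have mean zero. Each $Y_i$ is obtained by averaging the quantile function over an interval, so $\sigma_{Y_i}\le1$. By the proof of Lemma 2.3, one pair $(X_i,Y_i)$ remains unseparated. Letting $k\to\infty$ and then $\delta\to0$ gives the constant $\pi$. □

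**REMARK 3.** The composite objectives $\mu-r^c$ are consistent and equivariant, so Theorem 5.2 applies to them. Theorem 6.1 obtains the better rate by comparing the mean and the risks separately. These separate comparisons are not implied by SSD when the means differ.

## 7. Efficient Solutions and Stochastic Programming Formulations

The error bounds show that weighted sums of our criteria generate enough efficient solutions to replace any feasible outcome, up to a small deficit.

**THEOREM 7.1.** *Let $\Lambda<\infty$, and let $Q\subset\mathcal K_f$ be convex, closed and bounded in $\mathcal L_q$, $1<q<\infty$. Take the criteria of Theorem 4.1(i) with $\kappa=1$. For every $Y\in Q$ there are weights $\lambda_i\ge0$ with sum $1$ and a solution $\hat X$ of*

$$\max_{X\in Q}\ \sum_{i=1}^k\lambda_iV^{c_i}(X)\tag{7.1}$$

*such that $\hat X$ is SSD-efficient in $Q$ and $d(\hat X,Y)\le\Lambda^2/(1+k\sqrt2)^2$.*

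*Proof.* Let $Q_1$ consist of the $X\in Q$ with $V^{c_i}(X)\ge V^{c_i}(Y)$ for all $i$. Let $Q_2$ be the set of maximizers of $\sum_iV^{c_i}$ over $Q_1$. By Lemma 3.1 and weak compactness, $Q_2$ is nonempty, convex, closed and bounded. Every such set has an SSD-efficient element [14, Thm. 5.3]; call it $\hat X$.

Any element of $Q$ dominating $\hat X$ belongs to $Q_2$ by consistency, so $\hat X$ is SSD-efficient in $Q$. It is also Pareto optimal in $Q$ for the $k$ concave criteria, and a separating hyperplane gives the weights. The deficit bound follows from $\hat X\in Q_1$ and Theorem 4.1. □

For $Q\subset\mathcal I$, formula (3.5) turns (7.1) into the two-stage problem

$$\begin{aligned}\max\quad&\sum_{i=1}^k\lambda_i\Big(c_it_i-\tfrac12t_i^2-\mathbb ES_i\Big)\\ \text{subject to}\quad&S_i\ge t_i-X,\quad S_i\ge0\quad\text{a.s.},\qquad i=1,\dots,k,\\ &X\in Q,\quad t\in\mathbb R^k.\end{aligned}$$

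With polyhedral $Q$ and $N$ scenarios of arbitrary probabilities, this is a convex quadratic program with $k$ additional first stage variables and $kN$ second stage variables. An error of $10^{-4}$ is guaranteed with $k=71$. The uniform grid of tail means needs $k=2500$.

Restricting attention to convex feasible sets does not improve the order for concave criteria, even if consistency is abandoned.

**PROPOSITION 7.2.** *Consider $N=k+1$ equally probable scenarios and any concave functions $V_1,\dots,V_k:\mathbb R^N\to\mathbb R$. There are $X,Y\in[0,1]^N$ such that $X$ maximizes every $V_i$ on the segment joining them, and $d(X,Y)=1/(4N^2)$.*

*Proof.* Put $X_j=(j-\frac12)/N$ and $Y_j=X_j+N(\delta_j-\delta_{j-1})$, where $\delta_0=0$. Choose one supergradient of each $V_i$ at $X$. Since $N>k$, some nonzero $(\delta_1,\dots,\delta_N)$ makes $Y-X$ orthogonal to all of them. Then $X$ maximizes every $V_i$ on the segment.

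Rescale $\delta$, changing its sign if necessary, so that $\max_j\delta_j=\max_j|\delta_j|=1/(4N^2)$. Then $Y_j\in[(j-1)/N,j/N]$, and hence $L_Y(j/N)-L_X(j/N)=\delta_j$. □

## 8. Conclusions

An exact model of SSD on $N$ scenarios generically requires $2^N-1$ criteria. Approximate models can be much smaller. For outcomes in $[0,1]$, the criteria

$$V^c(X)=\max_t\big\{ct-\tfrac12t^2-\mathbb E(t-X)_+\big\}$$

attain the least error possible for $k$ consistent criteria, $(1+k\sqrt2)^{-2}$. Their versions adapted to a reference density with $\int\sqrt f<\infty$ are asymptotically optimal for the corresponding tail class.

On $[0,1]$, accuracy $\varepsilon$ therefore takes about $(2\varepsilon)^{-1/2}$ consistent criteria, but about $(4\varepsilon)^{-1}$ if they must be coherent. Convexity and translation equivariance are compatible with the smaller order.

Our error is an expected subsidy, so it controls $\mathrm{TVaR}(p)$ only to within $\varepsilon/p$. Under moment bounds, as in Corollary 4.2 and Theorem 6.1, we have determined the order of the error but not its exact constant.
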